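# A short proof of the representation of nonlinear regression rank scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_i=g(\mathbf x_i,\boldsymbol\theta)+e_i$, $i=1,\dots,n$, be a nonlinear regression model with an intercept. Jurečková (2008) showed that its regression rank score process is approximated by a weighted empirical process of the errors, uniformly on $[\varepsilon,1-\varepsilon]$. We derive this result from one elementary lemma, which consists of an exponential bound and a union bound over a single net. No chaining, weak convergence theory, $\sqrt n$-consistency or Bahadur representation is used. The proof needs fewer assumptions and gives almost sure convergence. As an application, we recover the limit distributions of the associated tests.

## 1. Introduction

Suppose that the observations follow the model

$$Y_i=g(\mathbf x_i,\boldsymbol\theta)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

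with fixed design points $\mathbf x_i$ and i.i.d. errors having distribution function $F$ and density $f$. The first component of $\boldsymbol\theta=(\theta_0,\dots,\theta_p)'\in\Theta$ is an intercept.

In the linear model, Gutenbrunner and Jurečková [8] obtained the regression rank scores $\hat a_{ni}(\alpha)$ as duals of the regression quantiles of Koenker and Bassett [14]. Jurečková [11] extended them to model (1.1). Her main result (Lemma 3.1 and Corollaries 3.1–3.3 there) says that, for centered coefficients $\mathbf z_i$ satisfying the Noether condition,

$$n^{-1/2}\sum_{i=1}^n\mathbf z_i\hat a_{ni}(\alpha)=n^{-1/2}\sum_{i=1}^n(\mathbf z_i-\hat{\mathbf z}_i)I[e_i\ge F^{-1}(\alpha)]+o_p(1)\tag{1.2}$$

uniformly in $\varepsilon\le\alpha\le1-\varepsilon$. Here the $\hat{\mathbf z}_i$ are obtained by projecting the coefficients on the partial derivatives of $g$.

The proof in [11] relies on the theory of Jurečková and Procházka [13], namely a uniform quadratic approximation of the quantile criterion, and the $\sqrt n$-consistency and asymptotic representation of its minimizer. Gutenbrunner et al. [9] proceed similarly in the linear model. Another route goes through the asymptotic uniform linearity of weighted residual empirical processes, and hence through a tightness theorem for them; see Koul and Saleh [16], Koul [15] and Mukherjee [17]. The recent paper of Jurečková, Koul and Picek [12] on autoregression rank scores also builds on [16]. A more elementary device is a single net combined with a Bernstein-type bound. It goes back to Bahadur [1], and Bradic and Kolar [4] use it for quantile scores. However, it leaves a term of order $n^{-1/2}\max_i\|\mathbf z_i\|\log n$, which need not vanish under the Noether condition.

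We show that a single net is nevertheless sufficient, for two reasons. First, the dual equations allow us to orthogonalize the coefficients exactly, before making any approximation. It is then enough to locate the regression quantile within $n^{-1/3}$ of its target. This is the principle of Neyman's $C(\alpha)$ tests [18]; that any rate faster than $n^{-1/4}$ suffices for orthogonal scores is familiar, e.g. from Chernozhukov et al. [5]. Second, the sums to be controlled have polynomially small variances. The Poisson-type estimate behind Bennett's inequality [2] then makes their tails smaller than every power of $n$, however slowly the largest summand tends to zero. We combine this estimate with the one-step bracketing of Blum [3] and DeHardt [6].

These ingredients are classical. Our contribution is to combine them in one lemma which gives the rate of the regression quantile, the representation (1.2), and the negligibility of the exactly fitted observations.

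## 2. Regression rank scores and regularity conditions

Fix $\varepsilon\in(0,\frac12)$ and put $J=[\varepsilon,1-\varepsilon]$. Denote

$$q_\alpha=F^{-1}(\alpha),\qquad \boldsymbol\theta_\alpha=\boldsymbol\theta+(q_\alpha,0,\dots,0)',\qquad h_i(\mathbf t)=g(\mathbf x_i,\mathbf t)-g(\mathbf x_i,\boldsymbol\theta).$$

Let $\mathbf v_i(\mathbf t)$ be the gradient of $h_i$, let $\mathbf v_i=\mathbf v_i(\boldsymbol\theta)$, and let $\mathbf Q_n=n^{-1}\sum_i\mathbf v_i\mathbf v_i'$. Since $g(\mathbf x,\mathbf t)=t_0+\tilde g(\mathbf x,t_1,\dots,t_p)$, we have

$$Y_i-g(\mathbf x_i,\mathbf t)=e_i-h_i(\mathbf t),\qquad h_i(\boldsymbol\theta_\alpha)=q_\alpha,\qquad \mathbf v_i(\boldsymbol\theta_\alpha)=\mathbf v_i .$$

The design points and the coefficients $\mathbf z_i\in\mathbb R^r$ may depend on $n$. The following conditions are imposed for all large $n$, with constants independent of $i$ and $n$.

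**(C.1)** $\Theta$ is compact and contains the segment $\{\boldsymbol\theta_\alpha:\alpha\in J\}$. The $h_i$ are uniformly bounded on $\Theta$.

**(C.2)** For $\mathbf s,\mathbf t\in\Theta$ in a fixed neighborhood of this segment,

$$\|\mathbf v_i(\mathbf t)\|\le K,\qquad \|\mathbf v_i(\mathbf t)-\mathbf v_i(\mathbf s)\|\le K\|\mathbf t-\mathbf s\|,$$

$$|h_i(\mathbf t)-h_i(\mathbf s)-\mathbf v_i(\mathbf s)'(\mathbf t-\mathbf s)|\le K\|\mathbf t-\mathbf s\|^2.$$

**(C.3)** $\|\mathbf Q_n^{-1}\|=O(1)$, and there are $k_1,k_2>0$ such that

$$k_1\|\mathbf t-\mathbf s\|^2\le\frac1n\sum_{i=1}^n[h_i(\mathbf t)-h_i(\mathbf s)]^2\le k_2\|\mathbf t-\mathbf s\|^2,\qquad \mathbf s,\mathbf t\in\Theta.$$

**(C.4)** The density $f$ is positive, bounded and Lipschitz.

**(Z)** $\sum_i\|\mathbf z_i\|^2=O(n)$ and $\max_i\|\mathbf z_i\|=o(n^{1/2})$.

Put $\rho_\alpha(u)=\alpha u+(-u)^+$ and $\psi_\alpha(u)=I[u\ge0]-(1-\alpha)$. A regression $\alpha$-quantile $\widehat{\boldsymbol\theta}_{n\alpha}$ is any minimizer of $\sum_i\rho_\alpha(Y_i-g(\mathbf x_i,\mathbf t))$ over $\Theta$; minimization over $\mathbb R^{p+1}$ is covered in Remark 3.2. The regression rank scores are numbers $\hat a_{ni}(\alpha)\in[0,1]$ satisfying

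$$\hat a_{ni}(\alpha)=\begin{cases}1&\text{if }Y_i>g(\mathbf x_i,\widehat{\boldsymbol\theta}_{n\alpha}),\\0&\text{if }Y_i<g(\mathbf x_i,\widehat{\boldsymbol\theta}_{n\alpha}),\end{cases}\tag{2.1}$$

$$\sum_{i=1}^n\mathbf v_i(\widehat{\boldsymbol\theta}_{n\alpha})[\hat a_{ni}(\alpha)-(1-\alpha)]=\mathbf 0.\tag{2.2}$$

These are the first-order conditions at an interior minimum (El-Attar et al. [7]), and we take them as the definition, following [11]. Any choice of solution is allowed. It is enough that, almost surely for all large $n$, (2.1) and (2.2) hold for every $\alpha\in J$.

Finally, the projected coefficients are

$$\hat{\mathbf z}_i=\boldsymbol\Gamma_n'\mathbf v_i,\qquad \boldsymbol\Gamma_n=\mathbf Q_n^{-1}\frac1n\sum_{j=1}^n\mathbf v_j\mathbf z_j'.$$

Conditions (C.2), (C.3) and (Z) give $\|\boldsymbol\Gamma_n\|=O(1)$. The normal equations read

$$\sum_{i=1}^n(\mathbf z_i-\hat{\mathbf z}_i)\mathbf v_i'=\mathbf 0,\qquad\text{and in particular}\qquad\sum_{i=1}^n(\mathbf z_i-\hat{\mathbf z}_i)=\mathbf 0.\tag{2.3}$$

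**Remark 2.1.** Our conditions follow from the standing assumptions (A.1)–(A.6) and (Z.1)–(Z.2) of [11]. Condition (C.1) comes from the continuity of $g$ and from (A.2); that $\Theta$ contains the estimated points $\boldsymbol\theta_\alpha$ is implicit there. Condition (C.2) is Taylor's formula with the bounded derivatives of (A.1). Condition (C.3) is (A.5) with a part of (A.6), and (C.4) is a part of (A.4). We do not need the monotonicity of $g$, the interpolation condition (A.3), the symmetry of $f$, or the convergence of the design matrices.

**Remark 2.2.** Lemma 3.1 of [11] names only (A.1)–(A.3), but the results on which its proof relies are quoted under all six conditions. Some nondegeneracy beyond the first three is indeed necessary. Take $g(x,\mathbf t)=t_0+t_1+xt_1^3$, $\boldsymbol\theta=\mathbf 0$, $\Theta=[-1,1]^2$, normal errors and $\alpha=\frac12$. Let $x_i=1$ and $x_i=2$ on two groups of the same odd size, and let $z_i=2x_i-3$. With probability tending to one, the fitted values are the two sample medians. Then $\hat\theta_1\ne0$, and (2.2) makes the left side of (1.2) zero. The partial derivatives at $\boldsymbol\theta$ span only the constants, so the projection of the $z_i$ vanishes and the leading term on the right tends to $N(0,\frac14)$.

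## 3. Asymptotic representation of nonlinear rank statistics

Below, $n$ is sufficiently large. The letter $C$ denotes constants which, like those in the $O$-terms, do not depend on $n$, $i$ or the parameter $\lambda$. The probability space is taken to be complete.

**Lemma 3.1.** *Let $\Lambda_n$ be subsets of a fixed bounded set in $\mathbb R^\ell$. For each $n$ and each fixed $\lambda\in\Lambda_n$, let $(\xi_i(\lambda),\omega_i(\lambda))$, $i=1,\dots,n$, be independent random pairs. Suppose that, for some constants $b_n\to0$,*

(a) $|\xi_i(\lambda)|\le b_n$;

(b) $\sum_iE\xi_i^2(\lambda)\le Cn^{-1/3}$;

(c) $|\xi_i(\tilde\lambda)-\xi_i(\lambda)|\le\omega_i(\lambda)$ *for all $\tilde\lambda\in\Lambda_n$ with $\|\tilde\lambda-\lambda\|\le n^{-2}$, and* $\sum_iE\omega_i(\lambda)\le Cn^{-1/3}$.

*Then*

$$\sup_{\lambda\in\Lambda_n}\Big|\sum_{i=1}^n[\xi_i(\lambda)-E\xi_i(\lambda)]\Big|\to0\quad a.s.$$

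*Proof.* Cover $\Lambda_n$ by $O(n^{2\ell})$ balls of radius $n^{-2}$ with centers in $\Lambda_n$. For a center $\lambda$, put $U_i=\min\{\xi_i(\lambda)+\omega_i(\lambda),\,b_n\}$. For every $\tilde\lambda\in\Lambda_n$ in its ball we have $0\le U_i-\xi_i(\tilde\lambda)\le2\omega_i(\lambda)$, and therefore

$$\sum_i[\xi_i(\tilde\lambda)-E\xi_i(\tilde\lambda)]\le\sum_i(U_i-EU_i)+Cn^{-1/3}.\tag{3.1}$$

Moreover, $|U_i|\le b_n$ and $U_i^2\le\xi_i^2(\lambda)+2b_n\omega_i(\lambda)$, so that $\sum_iEU_i^2\le Cn^{-1/3}$.

The inequalities $e^x\le1+x+x^2e^{|x|}$ and $1+x\le e^x$ give, for $\tau>0$,

$$Ee^{\tau(U_i-EU_i)}\le\exp\{\tau^2e^{\tau b_n}EU_i^2\}.$$

Given $\eta>0$, take $\tau=M\log n$ with $M=(2\ell+2)/\eta$. By Markov's inequality,

$$P\Big(\sum_i(U_i-EU_i)>\eta\Big)\le n^{-2\ell-2}\exp\big\{C(M\log n)^2\,n^{Mb_n-1/3}\big\}.$$

The last factor tends to $1$, because $b_n\to0$. Hence the probability that this event occurs for some center is $O(n^{-2})$. The Borel–Cantelli lemma and (3.1) give the required bound from above. Replacing $\xi_i$ by $-\xi_i$ gives the bound from below. $\square$

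We use the lemma with $\lambda=(\alpha,\mathbf t)\in J\times\Theta$, and write

$$\Delta=\|\mathbf t-\boldsymbol\theta_\alpha\|,\qquad d_i=h_i(\mathbf t)-h_i(\boldsymbol\theta_\alpha)=h_i(\mathbf t)-q_\alpha .$$

By (C.4), $q_\alpha$ and $\Delta$ are Lipschitz functions of $\lambda$. The region $\Delta\ge n^{-1/3}$ is treated first.

**Lemma 3.2.** *Under* (C.1)–(C.4), *almost surely for all large $n$,*

$$\|\widehat{\boldsymbol\theta}_{n\alpha}-\boldsymbol\theta_\alpha\|<n^{-1/3}\qquad\text{for every }\alpha\in J.$$

*Proof.* On $\Lambda_n=\{\Delta\ge n^{-1/3}\}$ put $\xi_i=L_i/(n^{2/3}\Delta)$, where

$$L_i=\rho_\alpha(e_i-h_i(\mathbf t))-\rho_\alpha(e_i-q_\alpha)=\int_{q_\alpha}^{h_i(\mathbf t)}(I[e_i\le y]-\alpha)\,dy .\tag{3.2}$$

Since $|L_i|\le|d_i|$, condition (C.3) gives $\sum_i\xi_i^2\le k_2n^{-1/3}$. This proves both (a) and (b).

By (C.3), each $h_i$ has Lipschitz constant $(k_2n)^{1/2}$. Thus $|L_i|/\Delta\le Cn^{1/2}$, and by (3.2) $L_i$ has Lipschitz constant $Cn^{1/2}$ in $\lambda$. The quotient $L_i/\Delta$ therefore has Lipschitz constant $Cn^{1/2+1/3}$ on $\Lambda_n$, and (c) holds with $\omega_i=Cn^{-11/6}$.

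Let $f_0>0$ be the minimum of $f$ on a compact interval containing all values of the $h_i$. Then $EL_i=\int_0^{d_i}[F(q_\alpha+u)-\alpha]\,du\ge f_0d_i^2/2$, and so

$$\sum_iE\xi_i\ge\tfrac12f_0k_1n^{1/3}\Delta\ge\tfrac12f_0k_1 .$$

By Lemma 3.1, almost surely for all large $n$ we have $\sum_iL_i>0$ throughout $\Lambda_n$. But $\sum_iL_i\le0$ at $(\alpha,\widehat{\boldsymbol\theta}_{n\alpha})$, so this point is not in $\Lambda_n$. $\square$

The remaining region gives the main result.

**Theorem 3.1.** *Under* (C.1)–(C.4) *and* (Z),

$$\sup_{\alpha\in J}\,n^{-1/2}\Big\|\sum_{i=1}^n\Big\{\mathbf z_i[\hat a_{ni}(\alpha)-(1-\alpha)]-(\mathbf z_i-\hat{\mathbf z}_i)\psi_\alpha(e_i-q_\alpha)\Big\}\Big\|\to0\quad a.s.\tag{3.3}$$

*The same holds with $\psi_\alpha(Y_i-g(\mathbf x_i,\widehat{\boldsymbol\theta}_{n\alpha}))$ in place of $\hat a_{ni}(\alpha)-(1-\alpha)$.*

The second assertion is Lemma 3.1 of [11], with almost sure convergence.

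*Proof.* Working coordinatewise, assume $r=1$. Put

$$w_i(\mathbf t)=n^{-1/2}\big(z_i-\boldsymbol\Gamma_n'\mathbf v_i(\mathbf t)\big),\qquad w_i=w_i(\boldsymbol\theta_\alpha)=n^{-1/2}(z_i-\hat z_i),\qquad m_i=n^{-1/2}(1+|z_i|).$$

By (Z), $\max_im_i\to0$, $\sum_im_i^2\le C$ and $\sum_im_i\le Cn^{1/2}$. On $\Lambda_n=\{\Delta\le n^{-1/3}\}$ condition (C.2) applies. There $w_i(\mathbf t)$ is bounded by $Cm_i$ and has Lipschitz constant $Cm_i$, the function $h_i$ has Lipschitz constant $C$, and $d_i=\mathbf v_i'(\mathbf t-\boldsymbol\theta_\alpha)+O(\Delta^2)$. Define

$$a_i(\lambda)=I[e_i>h_i(\mathbf t)]+\hat a_{ni}(\alpha)I[e_i=h_i(\mathbf t)],$$

$$\xi_i(\lambda)=w_i(\mathbf t)[a_i(\lambda)-(1-\alpha)]-w_i\,\psi_\alpha(e_i-q_\alpha).$$

By (2.1) and (2.2), the normalized sum in (3.3) is exactly $\sum_i\xi_i(\alpha,\widehat{\boldsymbol\theta}_{n\alpha})$. In view of Lemma 3.2, it suffices to prove that $\sup_{\Lambda_n}|\sum_i\xi_i|\to0$ a.s.

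For fixed $\lambda$ the event $e_i=h_i(\mathbf t)$ has probability zero, so $\xi_i(\lambda)$ is almost surely a function of $e_i$ alone. Since $a_i(\lambda)=I[e_i\ge q_\alpha]$ unless $|e_i-q_\alpha|\le|d_i|$, we have

$$|\xi_i(\lambda)|\le Cm_i\big(\Delta+I[|e_i-q_\alpha|\le C\Delta]\big).$$

This gives (a). It also gives $\sum_iE\xi_i^2\le C\Delta$, because $f$ is bounded, and hence (b).

If $\lambda$ moves by at most $n^{-2}$, the thresholds $h_i(\mathbf t)$ and $q_\alpha$ move by at most $Cn^{-2}$. Thus (c) holds with

$$\omega_i(\lambda)=Cm_i\big(n^{-2}+I[|e_i-h_i(\mathbf t)|\le Cn^{-2}]+I[|e_i-q_\alpha|\le Cn^{-2}]\big),$$

for which $\sum_iE\omega_i\le Cn^{-3/2}$.

By Lemma 3.1, only the expectation remains to be bounded. Since $f$ is bounded and Lipschitz,

$$\begin{aligned}\sum_iE\xi_i(\lambda)&=-\sum_iw_i(\mathbf t)[F(q_\alpha+d_i)-F(q_\alpha)]\\&=-f(q_\alpha)\sum_iw_i\mathbf v_i'(\mathbf t-\boldsymbol\theta_\alpha)+O\Big(\Delta^2\sum_im_i\Big).\end{aligned}\tag{3.4}$$

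The first term vanishes by (2.3), and the second is $O(n^{-1/6})$. This proves (3.3).

By (2.1), the normalized sums in the two assertions differ by at most $\sum_im_iI[e_i=h_i(\widehat{\boldsymbol\theta}_{n\alpha})]$. The variables $m_iI[e_i=h_i(\mathbf t)]$ vanish almost surely for fixed $\lambda$, and they satisfy (a)–(c) with the same $\omega_i$. By Lemma 3.1 their sum tends to zero a.s., uniformly on $\Lambda_n$. $\square$

The three corollaries of [11] now follow, also with almost sure convergence.

**Corollary 3.1.** *If the conditions of Theorem 3.1 hold and $\sum_i\mathbf z_i=\mathbf 0$, then*

$$\sup_{\alpha\in J}\,n^{-1/2}\Big\|\sum_{i=1}^n\Big\{\mathbf z_i\hat a_{ni}(\alpha)-(\mathbf z_i-\hat{\mathbf z}_i)I[e_i\ge q_\alpha]\Big\}\Big\|\to0\quad a.s.\tag{3.5}$$

*Proof.* By (2.3), the terms of (3.3) containing $1-\alpha$ sum to zero. $\square$

Let $R_{ni}$ be the rank of $e_i$, and let $a_{ni}^*(\alpha)=\min\{1,(R_{ni}-n\alpha)^+\}$ be Hájek's rank scores [10].

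**Corollary 3.2.** *Corollary 3.1 remains true with $a_{ni}^*(\alpha)$ in place of $I[e_i\ge q_\alpha]$.*

*Proof.* As observed in [8], Hájek's scores are the regression rank scores of the location model $Y_i=e_i$, $g(\mathbf x,t)=t$. Indeed, they satisfy (2.1) for the sample quantile $e_{(\lceil n\alpha\rceil)}$, and their sum is $n(1-\alpha)$. Take for $\Theta$ a compact interval containing $0$, $q_{\varepsilon/2}$ and $q_{1-\varepsilon/2}$. By the strong law of large numbers, it eventually contains these sample quantiles for all $\alpha\in J$.

The coefficients $\mathbf z_i-\hat{\mathbf z}_i$ satisfy (Z), and their projection on the constants is zero. Corollary 3.1 for the location model thus gives

$$\sup_{\alpha\in J}\,n^{-1/2}\Big\|\sum_i(\mathbf z_i-\hat{\mathbf z}_i)\big(a_{ni}^*(\alpha)-I[e_i\ge q_\alpha]\big)\Big\|\to0\quad a.s.$$

Combine this with (3.5). $\square$

For a monotone $\varphi:(0,1)\to\mathbb R$, let $\varphi_\varepsilon$ equal $\varphi$ on $J$, $\varphi(\varepsilon)$ to the left of $J$, and $\varphi(1-\varepsilon)$ to the right. With the scores chosen measurable, put

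$$\hat b_{ni}=\int\hat a_{ni}\,d\varphi_\varepsilon,\qquad b_{ni}^*=\int a_{ni}^*\,d\varphi_\varepsilon,\qquad B(y)=\int I[y\ge q_\alpha]\,d\varphi_\varepsilon(\alpha),$$

and $\mathbf S_n=n^{-1/2}\sum_i\mathbf z_i\hat b_{ni}$.

**Corollary 3.3.** *Under the conditions of Corollary 3.1, almost surely,*

$$\mathbf S_n=n^{-1/2}\sum_{i=1}^n(\mathbf z_i-\hat{\mathbf z}_i)B(e_i)+o(1)=n^{-1/2}\sum_{i=1}^n(\mathbf z_i-\hat{\mathbf z}_i)b_{ni}^*+o(1).$$

*Proof.* Integrate the two preceding approximations against $d\varphi_\varepsilon$, which is a finite signed measure on $J$. $\square$

**Remark 3.1.** The uniform Bahadur representation is a by-product. Up to and including (3.4), the proof of Theorem 3.1 uses only the boundedness of $\boldsymbol\Gamma_n$. It therefore applies with $w_i(\mathbf t)$ equal to any coordinate of $n^{-1/2}\mathbf v_i(\mathbf t)$. Then (2.2) and (3.4) give, almost surely and uniformly on $J$,

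$$n^{1/2}(\widehat{\boldsymbol\theta}_{n\alpha}-\boldsymbol\theta_\alpha)=\frac{1}{n^{1/2}f(q_\alpha)}\mathbf Q_n^{-1}\sum_{i=1}^n\mathbf v_i\psi_\alpha(e_i-q_\alpha)+o(1).$$

**Remark 3.2.** The minimization may extend over an unbounded closed set, such as $\mathbb R^{p+1}$, on which (C.3) holds and the $h_i$ have a common Lipschitz constant $K$. Indeed, $\varepsilon|u|\le\rho_\alpha(u)\le|u|$ and $|L_i|\le|d_i|\le K\Delta$ imply

$$L_i\ge\varepsilon|d_i|-2\min\{|e_i-q_\alpha|,K\Delta\},\qquad \frac1n\sum_i|d_i|\ge\frac{k_1\Delta}{K}.$$

Choose $M$ with $P(|e_1|>M)<\varepsilon k_1/(4K^2)$. By the strong law of large numbers, eventually $n^{-1}\sum_iL_i\ge\varepsilon k_1\Delta/(2K)-2(M+|q_\alpha|)$ for all $\lambda$. All minimizers then lie in a fixed ball, and we are back in the compact case.

## 4. Application: Tests with a nuisance nonlinear regression

The tests proposed in [11] concern the hypothesis $\mathbf H_0:\boldsymbol\beta=\mathbf 0$ in the model

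$$Y_i=g(\mathbf x_i,\boldsymbol\theta)+\mathbf z_i'\boldsymbol\beta+e_i,\qquad i=1,\dots,n.$$

Assume the conditions of Corollary 3.1. Suppose also that $\mathbf D_n=n^{-1}\sum_i(\mathbf z_i-\hat{\mathbf z}_i)(\mathbf z_i-\hat{\mathbf z}_i)'$ tends to a positive definite matrix $\mathbf D$, and that $A^2=\operatorname{Var}\varphi_\varepsilon(F(e_1))>0$. The quantiles and scores are computed as in model (1.1), and the criterion is

$$\mathcal T_n=A^{-2}\,\mathbf S_n'\widehat{\mathbf D}_n^{-1}\mathbf S_n,$$

where $\widehat{\mathbf D}_n$ is $\mathbf D_n$ with $\mathbf v_i(\widehat{\boldsymbol\theta}_{n,1/2})$ in place of $\mathbf v_i$. The argument of Section 3 covers the hypothesis and the local alternatives together, without contiguity.

**Corollary 4.1.** *Let $\boldsymbol\beta=n^{-1/2}\boldsymbol\beta_0$ and $\kappa=\int f(q_\alpha)\,d\varphi_\varepsilon(\alpha)$. Then $\mathcal T_n$ is asymptotically $\chi^2$ with $r$ degrees of freedom and noncentrality parameter $A^{-2}\kappa^2\boldsymbol\beta_0'\mathbf D\boldsymbol\beta_0$. In particular, its limit under $\mathbf H_0$ is the central $\chi_r^2$.*

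*Proof.* The errors in (1.1) are now $e_i+\mu_i$, where $\mu_i=n^{-1/2}\mathbf z_i'\boldsymbol\beta_0$ satisfies $\sum_i\mu_i^2\le C$ and $\max_i|\mu_i|\to0$. The verifications of (a)–(c) used only independence and a common bound on the densities, so only the expectations need checking.

In Lemma 3.2, $EL_i$ changes by at most $C|d_i\mu_i|$. By the Cauchy–Schwarz inequality, $\sum_iE\xi_i$ changes by $O(n^{-1/6})$. In Theorem 3.1, $E\xi_i$ changes by

$$\int_0^{\mu_i}\big[w_i(\mathbf t)f(q_\alpha+d_i-u)-w_if(q_\alpha-u)\big]du=O(m_i|\mu_i|\Delta),$$

and these terms sum to $O(n^{-1/3})$. Both results therefore persist, and

$$\mathbf S_n=n^{-1/2}\sum_i(\mathbf z_i-\hat{\mathbf z}_i)B(e_i+\mu_i)+o(1)\quad a.s.$$

The function $B$ is bounded, and $\operatorname{Var}B(e_1)=A^2$. Its definition gives

$$EB(e_1+\mu)=EB(e_1)+\kappa\mu+O(\mu^2),\qquad E|B(e_1+\mu)-B(e_1)|\le C|\mu|.$$

By (2.3), the leading sum in $\mathbf S_n$ thus has mean $\kappa\mathbf D_n\boldsymbol\beta_0+o(1)$ and covariance matrix $A^2\mathbf D_n+o(1)$. Its summands are independent and uniformly $o(1)$, so Lindeberg's theorem gives $\mathbf S_n\to N_r(\kappa\mathbf D\boldsymbol\beta_0,A^2\mathbf D)$ in distribution.

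Finally, Lemma 3.2 and (C.2) give $\max_i\|\mathbf v_i(\widehat{\boldsymbol\theta}_{n,1/2})-\mathbf v_i\|\to0$ a.s. Together with $\|\mathbf Q_n^{-1}\|=O(1)$ and (Z), this yields $\widehat{\mathbf D}_n\to\mathbf D$ a.s., and Slutsky's theorem completes the proof. $\square$

For $r=1$, the same proof shows that the one-sided criterion $S_n/(A\widehat D_n^{1/2})$ is asymptotically standard normal under $\mathbf H_0$.
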